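\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{cor*}{Corollary}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\win}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\title[Metagenomics under limited independence]{Read-length thresholds for metagenomic shotgun sequencing under limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In metagenomic shotgun sequencing, $M$ genomes of length $N$ must be recovered from their pooled reads of length $L$. For independent genomes with IID letters, Herring showed that reads slightly longer than $2\log(MN)/H_2$ suffice, where $H_2$ is the second order R\'enyi entropy of a letter. That proof uses only pairwise independence of the genomes. We determine how far the bound can be improved when the genomes are $k$-wise independent, for fixed $k\ge 2$. Up to a bounded additive term, the read length that guarantees identifiability with probability tending to one is
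\[
\frac{1}{H_2}\max\Bigl\{\frac{k}{k-1}\log M+2\log N,\ 2\log M+\log N\Bigr\}.
\]
We assume that $M\to\infty$, that $\log M=o(N)$, and that the min-entropy of a letter exceeds $\frac56H_2$, as it does for every strand-symmetric DNA composition. If $k=2$ and the letters are not uniform, the lower bound also assumes $M\le N^2$. We further construct $3$-wise independent samples that avoid repeats at much shorter read lengths. For uniform letters and $M$ superpolynomial in $N$, it follows that both of Herring's thresholds are optimal to first order for pairwise independent genomes, although they differ by a factor of two.
\end{abstract}

\maketitle

\section{Introduction}

A metagenomic experiment sequences a whole community of organisms together. It returns short substrings, called reads, with no record of the genome or the position from which each one came. A basic design question is how long the reads must be before they determine the genomes.

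For one random genome, the answer is governed by the length at which repeated substrings disappear \cite{DFS,AMRW,MBT}. Herring \cite{Herring} posed the problem for $M$ independent genomes of length $N$. When all genomes have IID letters with a common distribution, the results of \cite{Herring} give identifiability for $L\ge 2(1+\epsilon)\log(MN)/H_2$ and non-identifiability for $L\le(1-\epsilon)\log(MN)/H_2$, and that paper raises the problem of narrowing the gap. The closest later work is by Levick and Shomorony \cite{LS}, who consider uniform binary letters and $M=N^\alpha$. They show that the set of reads determines the genomes with probability tending to one when $L/\log_2N$ is a constant above $\max(\alpha+2,2\alpha+1)$, and that this fails below $\max(\alpha+\frac32,2\alpha+1)$.

These results are stated for mutually independent genomes, but the identifiability proof in \cite{Herring} never examines more than two genomes at once. It therefore covers every pairwise independent sample. We ask what can be guaranteed when any $k$ of the genomes are independent. The answer also measures the reach of any argument, such as a union bound over repeat configurations, that uses only the joint laws of $k$ genomes at a time. Questions of this kind have been studied for random graphs \cite{AN} and random formulas \cite{CGJ}.

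We prove three results, under hypotheses listed in Section \ref{sec:results}. First, assuming an entropy condition, we find a read length above which every $k$-wise independent sample is identifiable with probability tending to one (Theorem \ref{Thm1}). Second, we construct $k$-wise independent samples that no algorithm can reconstruct just below this length (Theorem \ref{Thm2}). This is our main result. The threshold equals Herring's at $k=2$ and tends to the sufficient length of Levick and Shomorony as $k\to\infty$. Third, we examine the read lengths at which non-identifiability is guaranteed, and we find that $3$-wise and $4$-wise independence behave very differently when $M$ is large (Theorem \ref{Thm3}).

Section \ref{sec:results} gives the model and the statements, and Section \ref{sec:prelim} collects preliminary lemmas. The three theorems are proved in Sections \ref{sec:id}, \ref{sec:nonid}, and \ref{sec:short}. Section \ref{sec:disc} describes what remains open.

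\section{Problem formulation and main results}\label{sec:results}

\subsection{Probabilistic formulation}
Fix a finite alphabet $\A$ with at least two letters and a probability distribution $p$ on $\A$ with full support. Let
\[
H_2=-\log\sum_{a\in\A}p(a)^2,\qquad H_\infty=-\log\max_{a\in\A}p(a),
\]
so that $H_2/2<H_\infty\le H_2$. Let $\mu=p^{\otimes N}$. A \textit{sample} is a random tuple $X=(X^1,\dots,X^M)$ of genomes in $\A^N$. We call it \textit{$k$-wise independent} if each genome has law $\mu$ and any $k$ or fewer of the genomes are mutually independent.

For $2\le L<N$, let $\mathcal R(X)$ be the multi-set of all substrings of length $L$ of all the genomes. As in \cite{Herring}, $X$ is \textit{identifiable} if every $X'\in(\A^N)^M$ with $\mathcal R(X')=\mathcal R(X)$ is a reordering of $X$. We write $I$ for this event. An \textit{algorithm} is any function of $\mathcal R(X)$, possibly randomized and possibly depending on the law of $X$. It succeeds if it returns the multi-set of genomes.

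All limits are taken along a sequence of triples $(M,N,L)$, with $p$ and $k$ fixed. Constants may depend on $p$ and $k$. For $k\ge2$, define
\begin{equation}\label{eq:Lambda}
\Lambda_k=\frac1{H_2}\max\Bigl\{\frac{k}{k-1}\log M+2\log N,\ 2\log M+\log N\Bigr\}.
\end{equation}

\subsection{Identifiability result}

\begin{thm}\label{Thm1}
Fix $k\ge2$, and suppose that
\begin{enumerate}
\item $H_\infty>\frac56H_2$,
\item $N\to\infty$, and
\item $L-\Lambda_k\to\infty$.
\end{enumerate}
Then $\PP(I)\to1$ for every sequence of $k$-wise independent samples.
\end{thm}

Hypothesis (1) holds for uniform letters. It also holds for every DNA composition with $p(A)=p(T)$ and $p(C)=p(G)$. Indeed, the letter probabilities are then $(1\pm u)/4$ for some $0\le u<1$, and (1) says that $(1+u)^6/(1+u^2)^5<4$. The left side is largest at $u=1/2$, where it equals $11664/3125<4$.

Solved for $M$, hypothesis (3) reads
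\[
M=o\Bigl(\min\Bigl\{\bigl(e^{LH_2}/N^2\bigr)^{1-1/k},\ \bigl(e^{LH_2}/N\bigr)^{1/2}\Bigr\}\Bigr).
\]

\subsection{Non-identifiability result}

\begin{thm}\label{Thm2}
Fix $k\ge2$, and suppose that
\begin{enumerate}
\item $H_\infty>\frac56H_2$,
\item $M\to\infty$, $N\to\infty$, and $\log M=o(N)$,
\item if $k=2$ and $p$ is not uniform, then $M\le N^2$, and
\item $\Lambda_k-L\to\infty$.
\end{enumerate}
Then there is a sequence of $k$-wise independent samples for which $\PP(I)\to0$ and the success probability of every algorithm tends to zero.
\end{thm}

The independence in Theorem \ref{Thm2} is exact. Since $\Lambda_2=2\log(MN)/H_2$, the theorem shows that, under (1)--(3), the threshold in \cite[Theorem 1]{Herring} is optimal for the class of samples that its proof covers.

Theorems \ref{Thm1} and \ref{Thm2} also say how much independence the improvement in \cite{LS} requires. Let $p$ be uniform and $M=N^\alpha$, with $\alpha>0$. Then $k$-wise independence guarantees the leading constant $\max(\alpha+2,2\alpha+1)$ if and only if
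\[
\alpha>1\qquad\text{and}\qquad k\ge2+\frac1{\alpha-1}.
\]
For $\alpha\le1$, no fixed $k$ is enough.

\subsection{Short reads}
The last theorem concerns the lengths at which all samples fail to be identifiable. It needs no entropy condition.

\begin{thm}\label{Thm3}
Suppose that $M\to\infty$, $N\to\infty$, and $\log M=o(N)$.
\begin{enumerate}
\item[(a)] If $L-(\log M+2\log N)/H_\infty\to\infty$, then there is a sequence of $3$-wise independent samples in which, with probability tending to one, no word of length $L-1$ occurs twice. For these samples, $\PP(I)\to1$.
\item[(b)] If $(\log M)/H_\infty-L\to\infty$, then $\PP(I)\to0$ for every sequence of pairwise independent samples.
\item[(c)] If $(2\log M+\log N)/H_2-L\to\infty$, then $\PP(I)\to0$ for every sequence of $4$-wise independent samples.
\end{enumerate}
\end{thm}

The new construction is (a). Parts (b) and (c) are second moment arguments of the kind used in \cite{Herring,LS}. We include them because, when $\log N=o(\log M)$, they show that neither the leading constant nor the number $3$ in (a) can be improved. Taking $k=2$ in Theorems \ref{Thm1} and \ref{Thm2}, and using (a) and (b), we obtain the following.

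\begin{cor*}
Let $p$ be uniform, and suppose that $N\to\infty$, $\log N=o(\log M)$, $\log M=o(N)$, and $LH_2/\log(MN)\to b$. If $b<1$, then $\PP(I)\to0$ for all pairwise independent samples. If $b>2$, then $\PP(I)\to1$ for all of them. If $1<b<2$, then each of the limits $0$ and $1$ is attained by some sequence of pairwise independent samples.
\end{cor*}

In this regime, the gap between the two theorems of \cite{Herring} is the range in which pairwise independence leaves the outcome undecided.

\section{Background, notation, and preliminary results}\label{sec:prelim}

We work with words of a length $\ell\ge L-1$, which is specified in each proof. For a genome $x$, the \textit{window} at position $a$ is $x\win a=x_a\dots x_{a+\ell-1}$. For a word $w$, let $p(w)$ be the product of its letter probabilities. Put
\[
q=e^{-\ell H_2},\qquad s=e^{-\ell H_\infty},\qquad r=N^2q,\qquad \gamma=H_\infty/H_2 .
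\]
Two independent windows agree with probability $q$. A window equals a given word with probability at most $s=q^\gamma$.

We write $x\sim y$ if the genomes $x$ and $y$ have an $\ell$-word in common. The \textit{repeat graph} of a tuple joins distinct indices $m,m'$ when $X^m\sim X^{m'}$. An \textit{aligned repeat} is an equality $X^m\win a=X^{m'}\win a$ with $m\ne m'$. An \textit{internal repeat} is an equality $X^m\win a=X^m\win b$ with $a\ne b$.

\begin{lemma}\label{lem:tree}
Place independent genomes of law $\mu$ on the vertices of a fixed tree with $j\ge2$ vertices. The probability that $x\sim y$ holds along every edge is $O\bigl(r(r+N\ell s)^{j-2}\bigr)$.
\end{lemma}

\begin{proof}
Build the tree by attaching one leaf at a time, and take a union bound over the positions of the matching windows. Suppose the window in the parent is disjoint from the windows already used there. Then there are at most $N^2$ choices for the two new positions, and the conditional probability of a match is $q$. This always applies to the first edge. Otherwise there are at most $2j\ell N$ choices, and the conditional probability is at most $s$, since the leaf is independent of the earlier genomes.
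\end{proof}

Suppose that independent letters each take any given value with probability at most $\kappa$. Then $d$ equalities among them that form a forest hold with probability at most $\kappa^d$, as one sees by removing leaves. The next lemma supplies such forests.

\begin{lemma}\label{lem:shift}
Let $j\ge1$, and let $a_i,b_i$ be integers for $1\le i\le j$, with indices read modulo $j$. Form a multigraph by joining $(i,b_i+u)$ to $(i+1,a_{i+1}+u)$ for every $i$ and every $0\le u<\ell$. If $t=\sum_i(b_i-a_i)\neq0$, then this multigraph is a forest.
\end{lemma}

\begin{proof}
Give the vertex $(i,y)$ the level $y-a_i+\sum_{i'<i}(b_{i'}-a_{i'})$. The edges with $i<j$ preserve levels and form disjoint paths. The edge with $i=j$ and parameter $u$ joins level $u+t$ to level $u$. These pairs of levels are distinct edges of an acyclic graph on $\mathbb Z$, so no cycle can use an edge with $i=j$.
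\end{proof}

In particular, the case $j=1$ shows that an internal repeat at two given positions has probability at most $s$, even if the windows overlap.

Our criterion for identifiability uses the de Bruijn graph \cite{Pevzner}. For $\ell=L-1$, let $D(X)$ have a vertex for each $\ell$-word occurring in $X$, and a directed edge from prefix to suffix for each distinct read. Each genome is a directed walk with $N-\ell$ edges. A \textit{cycle} of $D(X)$ means a cycle of the underlying undirected multigraph, so loops and pairs of opposite edges count.

\begin{lemma}\label{lem:forest}
Let $\ell=L-1$. If $D(X)$ has no cycle and $X$ has no aligned repeat, then $X$ is identifiable.
\end{lemma}

\begin{proof}
Let $T=N-\ell$, and let $X'$ have the same reads as $X$. Since $D(X)$ is a forest, its vertices can be given integer heights that increase by one along every edge. For a residue $j$ modulo $T$, let $f_j$ count how often each edge is used by the genomes of $X$ that start at a height congruent to $j$. Define $f_j'$ in the same way from $X'$.

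The net outflow of $f_j$, and that of $f_j'$, vanishes at heights not congruent to $j$. Since $\sum_jf_j=\sum_jf_j'$, the functions $f_j$ and $f'_j$ have the same net outflow at every vertex. On a forest this forces $f_j=f_j'$.

Consider a genome of $X'$ that starts at height $u$. By the last equality, each of its edges lies on a genome of $X$ whose starting height is congruent to $u$, and hence equal to $u$. The genomes of $X$ starting at height $u$ are vertex-disjoint, because there is no aligned repeat. So the given genome of $X'$ coincides with one of them. The same disjointness shows that $f_j\le1$, so no genome occurs twice in $X'$. Both tuples have $M$ genomes, and therefore $X'$ is a reordering of $X$.
\end{proof}

We now turn to ambiguity. Two tuples of genomes are \textit{$\ell$-twins} if they differ as multi-sets but have the same multi-set of $j$-words for every $j\le\ell+1$. Twins remain twins when the same genomes are added to both. A tuple with an $\ell$-twin is not identifiable at any read length $L\le\ell+1$.

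The simplest twins come from the exchange used in \cite[Lemma 3.4]{Herring}. Suppose that two genomes agree on the window at $a$, where $2\le a\le N-\ell$, and differ at both positions $a-1$ and $a+\ell$. Exchanging their suffixes from position $a+\ell$ onward produces an $\ell$-twin. If the common window is $w$, and no third genome has $w$ at position $a$, we call $(a,w)$ a \textit{crossing}.

\begin{lemma}\label{lem:cross}
Suppose that $M,N\to\infty$, $\log M=o(N)$, and $(2\log M+\log N)/H_2-L\to\infty$. There are integers $\ell\ge L-1$ and $B=o(M)$ such that every $4$-wise independent sample of $B$ genomes has a crossing with probability tending to one.
\end{lemma}

\begin{proof}
Choose $\ell\ge L-1$ so that $\omega=M^2Nq$ tends to infinity and $\omega=M^{o(1)}$. Then $\ell=o(N)$ and $M\le q^{-1/2-o(1)}$. Let $B=\lceil M\omega^{-1/4}\rceil$. Since $\gamma>1/2$, we have
\[
B^2Nq\to\infty,\qquad B^3N\ell qs\le\omega M\ell s\le q^{\gamma-1/2-o(1)}\to0 .
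\]
Let $Z$ count the triples $(m,m',a)$ with $m<m'$ for which $X^m$ and $X^{m'}$ agree on the window at $a$ and differ at both neighboring positions. Then
\[
\EE Z=\tbinom B2(N-\ell-1)(1-e^{-H_2})^2q\to\infty .
\]
Two of the indicators are independent unless their pairs of genomes intersect and $|a-a'|\le\ell+1$. For the same pair, the events are incompatible if $0<|a-a'|\le\ell$, and have joint probability at most $q^2$ if $|a-a'|=\ell+1$. For pairs sharing one genome, the joint probability is at most $qs$. Thus $\Var Z=O(\EE Z)+O(B^3N\ell qs)$, and Chebyshev's inequality gives $\PP(Z>0)\to1$. Finally, three genomes agree on a window at a common position with probability at most $B^3Nqs\to0$.
\end{proof}

Call a law on tuples \textit{$\theta$-ambiguous} if it is at least $\theta\nu$, where $\nu$ is obtained by drawing a random pair of $\ell$-twins and selecting one of the two with a fair coin. It is enough to construct such a law on a small block of genomes. Independent blocks are used for a similar purpose in \cite[Lemma 5]{AN}.

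\begin{lemma}\label{lem:blocks}
Let $\ell\ge L-1$, let $B=o(M)$, and fix $\theta>0$. If there is a $k$-wise independent, $\theta$-ambiguous law on $B$ genomes, then the conclusion of Theorem \ref{Thm2} holds.
\end{lemma}

\begin{proof}
Take $\lfloor M/B\rfloor$ independent blocks with this law, and fill the remaining places with independent genomes of law $\mu$. The sample is $k$-wise independent. Each block can be generated so that, with probability $\theta$, it is selected from a pair of twins by a fair coin. The number $J$ of coins used tends to infinity in probability, so $\PP(I)\to0$.

Condition on everything except the coins. The reads are then fixed. The multi-set of genomes, viewed as a vector of multiplicities, has the form $v_0+\sum_{i\le J}\pm v_i$ with independent fair signs and all $v_i\ne0$ for $i\ge1$. Erd\H{o}s \cite{Erdos} showed that a sum of $J$ nonzero reals with independent fair signs takes any given value with probability at most $2^{-J}\binom J{\lfloor J/2\rfloor}$. Projecting onto a generic direction, we see that this quantity bounds the conditional success probability of any algorithm. It tends to zero as $J\to\infty$.
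\end{proof}

\section{Proof of identifiability result}\label{sec:id}

In this section $\ell=L-1$. We show that the repeat graph has only components with fewer than $k$ vertices, and that so few genomes are unlikely to form a cycle in $D(X)$. First we put cycles into a convenient form.

\begin{lemma}\label{lem:cycle}
Suppose that $X$ has no internal repeat and $D(X)$ has a cycle. Then there are $j\ge2$ distinct indices $m_1,\dots,m_j$ and positions $a_i\ne b_i$ such that, with indices modulo $j$,
\begin{equation}\label{eq:cycle}
X^{m_i}\win{b_i}=X^{m_{i+1}}\win{a_{i+1}}\qquad(1\le i\le j).
\end{equation}
Moreover, writing $t_i=b_i-a_i$, one of the following holds:
\begin{enumerate}
\item[(i)] $|t_i|\ge\ell$ for some $i$;
\item[(ii)] $|t_i|<\ell$ for all $i$, and $\sum_it_i\ne0$;
\item[(iii)] $|t_i|<\ell$ for all $i$, and $j\ge4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each genome is a simple path in $D(X)$. Label each edge of a cycle with a genome that contains it. Choose the cycle and the labels to minimize the number $j$ of maximal runs of equal labels. Clearly $j\ge2$.

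Suppose that some label occupies two runs, and let $P$ be the path of that genome. The cycle has an edge outside $P$. Follow the cycle from this edge in both directions until it first meets $P$. The resulting arc has distinct endpoints, since the cycle meets $P$ in at least two vertices. It has at most $j-2$ runs. Closing it along $P$ gives a cycle with at most $j-1$ runs, a contradiction. Hence the runs have distinct labels, and their endpoints give \eqref{eq:cycle}.

If none of (i)--(iii) holds, then $j\in\{2,3\}$, all $|t_i|<\ell$, and $\sum_it_i=0$. One $t_i$ then has the opposite sign to the others. So the cycle consists of two different directed paths with the same endpoints and the same length, which is less than $\ell$. This is impossible, because the word spelled by such a path is covered by its first and last windows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm1}]
Hypothesis (3) says that
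\begin{equation}\label{eq:hyp}
M^kr^{k-1}\to0\qquad\text{and}\qquad M^2Nq\to0 .
\end{equation}
The first limit implies $Mr\to0$. Hence $(MN)^3q^2=(Mr)(M^2Nq)\to0$, and eventually $MN\le q^{-2/3}$. Since $\gamma>5/6$ and $\ell=O(\log(1/q))$, we obtain
\[
MN\ell s\le\ell q^{\gamma-2/3}\to0,\qquad (MN\ell)^4qs^2\le\ell^4q^{2\gamma-5/3}\to0 .
\]
Consequently,
\begin{equation}\label{eq:cluster}
(MN\ell)^jqs^{j-2}\to0\qquad\text{for every fixed }j\ge4 .
\end{equation}

An aligned repeat exists with probability at most $M^2Nq\to0$. An internal repeat exists with probability at most $M(r+N\ell s)\to0$.

If the repeat graph has a component with at least $k$ vertices, then it contains a tree on exactly $k$ vertices. By $k$-wise independence and Lemma \ref{lem:tree}, this has probability
\[
O\bigl(M^kr(r+N\ell s)^{k-2}\bigr).
\]
For $k=2$, this tends to zero by \eqref{eq:hyp}. For $k\ge3$, it is $O\bigl(M^kr^{k-1}+(MN\ell)^kqs^{k-2}\bigr)$, which tends to zero by \eqref{eq:hyp} and \eqref{eq:cluster} when $k\ge4$. When $k=3$, multiplying the two limits in \eqref{eq:hyp} gives $(MN)^5q^3\to0$, so that $(MN\ell)^3qs\le\ell^3q^{\gamma-4/5}\to0$ as well.

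The genomes in Lemma \ref{lem:cycle} lie in one component of the repeat graph. By Lemma \ref{lem:forest}, it therefore remains to exclude \eqref{eq:cycle} for $2\le j<k$. The $j$ genomes involved are independent, and we use a union bound in each case.

In case (i), rotate the indices so that $|t_1|\ge\ell$, and impose the equations in order. The right side of the $i$th equation is independent of its left side and all earlier equations taken together. For $i=j$, this holds because the two windows of $X^{m_1}$ are disjoint. So each equation has conditional probability at most $s$. If $|t_i|\ge\ell$, then the left side is also independent of the earlier equations, and the conditional probability is $q$. The total is $O\bigl((Mr+2MN\ell s)^j\bigr)\to0$.

In case (ii), Lemma \ref{lem:shift} bounds the probability of \eqref{eq:cycle} by $s^j$. The total is at most $(2MN\ell s)^j\to0$.

In case (iii), the first $j-1$ equations hold with probability at most $qs^{j-2}$. The total is at most $(2MN\ell)^jqs^{j-2}$, which tends to zero by \eqref{eq:cluster}.
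\end{proof}

\section{Proof of non-identifiability result}\label{sec:nonid}

The plan is to construct an ambiguous configuration in which any $k$ genomes display only a forest of repeats, at well-spread positions. Such forests occur by chance in an independent sample once $M^kr^{k-1}$ is large. We then insert the configuration and compensate by changing the frequencies of the chance forests, so that the law of every $k$ genomes stays exactly the same.

In Lemmas \ref{lem:lengths}--\ref{lem:plant} we assume that $N\to\infty$ and
\begin{equation}\label{eq:regime}
\ell=o(N),\qquad r\to0,\qquad \ell s=O(Nq),
\end{equation}
and all statements are for large $N$.

We begin with the pattern of repeats. Given involutions $\tau_1,\dots,\tau_k$ in a group, put
\begin{equation}\label{eq:sigma}
g_0=1,\qquad g_i=\tau_i\cdots\tau_1,\qquad\sigma_i=g_{i-1}^{-1}\tau_ig_{i-1}.
\end{equation}
The $\sigma_i$ are involutions, and
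\begin{equation}\label{eq:identities}
g_{i-1}\sigma_i=g_i,\qquad g_i\sigma_i=g_{i-1},\qquad\sigma_i\cdots\sigma_1=g_i^{-1}.
\end{equation}
By the last identity, applying the recipe \eqref{eq:sigma} to the $\sigma_i$ returns the $\tau_i$.

\begin{lemma}\label{lem:group}
There is a finite group $\Gamma$, depending only on $k$, with involutions $\tau_1,\dots,\tau_k$ having the following property. The graph $G$ on $\Gamma$ with edges $\{v,\tau_iv\}$, and the graph $\tilde G$ with edges $\{v,\sigma_iv\}$, are both simple, $k$-regular, $k$-edge-connected, and of girth greater than $k$.
\end{lemma}

\begin{proof}
Start with the free product of $k$ groups of order two, generated by the $\tau_i$. The endomorphism $\tau_i\mapsto\sigma_i$ is its own inverse. Hence a nonempty word with no two equal neighboring letters is nontrivial, whether it is written in the $\tau_i$ or in the $\sigma_i$. A free product of finite groups is residually finite \cite{Gruenberg}. So there is a finite quotient $\Gamma$ in which all such words of length at most $k$ remain nontrivial. Then $G$ and $\tilde G$ are simple, $k$-regular, connected Cayley graphs of girth greater than $k$. Finally, the edge-connectivity of a finite connected vertex-transitive graph equals its degree \cite[Lemma 3.3.3]{GR}.
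\end{proof}

Take a word of length $\ell$ for each edge of $G$, and denote the word on $\{v,\tau_iv\}$ by $W_{v,i}=W_{\tau_iv,i}$. Take also nonempty words $U_{v,i}$ for $v\in\Gamma$ and $0\le i\le k$. Define
\begin{equation}\label{eq:twins}
\begin{aligned}
X^v&=U_{v,0}\,W_{v,1}\,U_{v,1}\cdots W_{v,k}\,U_{v,k},\\
\tilde X^v&=U_{g_0v,0}\,W_{g_1v,1}\,U_{g_1v,1}\cdots W_{g_kv,k}\,U_{g_kv,k}.
\end{aligned}
\end{equation}
Thus $\tilde X^v$ starts along $X^v$ and changes genome at every word $W$. For $k=2$ and $\Gamma$ the Klein four-group, this is the four-genome pattern in \cite[Figure 2(b)]{LS}.

Since $W_{g_iv,i}=W_{g_{i-1}v,i}$, each piece $U_{v,i}$ has the same flanking words in $X$ and in $\tilde X$. A substring of length at most $\ell+1$ either lies inside one word $W$, or meets exactly one piece $U$ and lies inside that piece together with its flanks. Each word $W$ is used twice in each tuple. So $X$ and $\tilde X$ have the same multi-set of $j$-words for all $j\le\ell+1$. By \eqref{eq:identities}, the pair $(\tilde X,X)$ has the same form as $(X,\tilde X)$, with the $\sigma_i$ in place of the $\tau_i$. Anything proved about $X$ and $G$ therefore also holds for $\tilde X$ and $\tilde G$.

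We next choose the lengths. Call an integer array $(|U_{v,i}|)$ \textit{admissible} if all its entries are at least $N/(2k+2)$ and all the words in \eqref{eq:twins} have length $N$. The next lemma shows that these constraints leave the positions in any $k$ genomes well spread.

\begin{lemma}\label{lem:lengths}
Admissible arrays exist. If one is chosen uniformly and $S\subset\Gamma$ has at most $k$ elements, then the lengths $(|U_{v,i}|)_{v\in S,\,0\le i\le k}$ take any given value with probability $O(N^{-k|S|})$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the bipartite multigraph with a left and a right copy of $\Gamma$, in which the piece $U_{g_iv,i}$ is an edge from the left vertex $g_iv$ to the right vertex $v$. The length constraints say that the edge values sum to $N-k\ell$ at every vertex of $\mathcal B$.

We claim that $\mathcal B$ remains connected after the left vertices in $S$ are deleted. By \eqref{eq:identities}, the right vertices $v$ and $\sigma_iv$ have the common neighbors $g_{i-1}v$ and $g_iv$. So they remain connected unless both of these neighbors lie in $S$. The map $\{v,\sigma_iv\}\mapsto\{g_{i-1}v,g_iv\}$ is a bijection from the edges of $\tilde G$ to those of $G$. The induced graph $G[S]$ is a forest, so it has at most $k-1$ edges. Since $\tilde G$ is $k$-edge-connected, all right vertices remain in one component. Every remaining left vertex has a right neighbor, and the claim follows.

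In particular, $\mathcal B$ is connected. Let $\beta$ be the number of edges outside a spanning tree. One admissible array is obtained by making $|U_{v,i}|$ depend only on $i$, with values $(N-k\ell)/(k+1)+O(1)$. Adding alternating signs around a cycle of $\mathcal B$ preserves the vertex sums. Adding integer combinations of the $\beta$ fundamental cycles, with coefficients at most a small constant times $N$, therefore gives at least a constant times $N^\beta$ admissible arrays.

An array is determined by its values outside any spanning tree. By the claim, there is a spanning tree in which every left vertex of $S$ is a leaf. Exactly $k|S|$ of the edges outside this tree meet those vertices. So at most $N^{\beta-k|S|}$ admissible arrays have prescribed values at $S$.
\end{proof}

For a forest $F$ with vertex set $S$ and $e(F)$ edges, define a function on $(\A^N)^S$ by
\[
f_F(x)=r^{-e(F)}\,\one\bigl[x^u\sim x^v\text{ for every edge }uv\text{ of }F\bigr].
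\]

\begin{lemma}\label{lem:config}
There are a constant $C$ and a random pair $(X,\tilde X)$ of $\ell$-twins, indexed by $\Gamma$, with the following properties.
\begin{enumerate}
\item[(i)] Every genome $x$ of $X$ satisfies $\mu\{y:y\sim x\}\le Cr$.
\item[(ii)] If $S\subset\Gamma$ and $|S|\le k$, then the densities of $(X^v)_{v\in S}$ and $(\tilde X^v)_{v\in S}$ with respect to $\mu^{\otimes S}$ are at most $Cf_{G[S]}$ and $Cf_{\tilde G[S]}$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an admissible array uniformly. Given the array, fill the pieces $U$ with letters of law $p$, and the words $W$ with letters of law $\hat p(a)=e^{H_2}p(a)^2$, all independently. Thus each word $W$ equals $w$ with probability $p(w)^2/q$. Let $\kappa<1$ bound all values of $p$ and $\hat p$. For genomes $x$ and $y$, put
\[
\phi(x)=\sum_ap(x\win a),\qquad R(x,y)=\#\{(a,b):x\win a=y\win b\}.
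\]
We first bound these quantities in expectation, conditionally on the array.

At most $2k\ell$ windows of $X^v$ meet a word $W$. By \eqref{eq:regime},
\[
\EE\,\phi(X^v)\le Nq+2k\ell s=O(Nq).
\]
Now let $uv$ be an edge of $G$. The genomes $X^u$ and $X^v$ have exactly one of the words $W$ in common, and their other letters are independent. The pairs of windows of which at least one lies inside a piece $U$ contribute at most $r+4k\ell Ns=O(r)$ to $\EE R(X^u,X^v)$. There are $O(\ell^2)$ other pairs. If the offset between the two windows differs from the offset between the two copies of the common word, apply Lemma \ref{lem:shift} with $j=2$ and identify the two copies. This leaves a forest of $\ell$ equalities among independent letters, which holds with probability at most $\kappa^\ell$. If the offsets agree and the windows are displaced by $t$ from the common word, then the probability is at most $\kappa^{\min(|t|,\ell)}$. Hence
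\[
\EE R(X^u,X^v)=O\Bigl(r+\ell^2\kappa^\ell+\sum_{t\in\mathbb Z}\kappa^{|t|}\Bigr)=O(1).
\]

Next, fix $v$. If $\tilde X^v=X^u$ with $u\ne v$, then $U_{v,0}$ and $U_{u,0}$ agree in their first $\lceil N/(2k+2)\rceil$ letters. If $\tilde X^v=X^v$, then the same is true of $U_{\tau_1v,1}$ and $U_{v,1}$. So $X$ and $\tilde X$ are $\ell$-twins with probability tending to one.

By Markov's inequality, there is a constant $K$ for which the following event has probability at least $1/2$: the tuples are $\ell$-twins, every genome in them has $\phi\le KNq$, and $R\le K$ along every edge of $G$ for $X$ and of $\tilde G$ for $\tilde X$. We take the pair conditioned on this event. Property (i) follows from $\mu\{y:y\sim x\}\le N\phi(x)$.

For (ii), consider first the unconditioned pair. Given the array, the density of $(X^v)_{v\in S}$ is a product over the edges of $G$ that meet $S$. An edge $uv$ inside $S$ contributes $\one[x^u\win a=x^v\win b]/q$, where $a,b$ are the positions of its word. An edge leaving $S$ at $u$ contributes $p(x^u\win a)/q$. There are $k|S|$ positions in all, and they determine the lengths at $S$. By Lemma \ref{lem:lengths}, summing over the positions bounds the density by a constant times
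\[
\prod_{uv\in G[S]}\frac{R(x^u,x^v)}{N^2q}\ \prod_{\substack{uv\in G\\ u\in S,\ v\notin S}}\frac{\phi(x^u)}{Nq}.
\]
Conditioning at most doubles the density. It also restricts it to tuples on which the displayed product is $O(f_{G[S]})$. The same argument applies to $\tilde X$.
\end{proof}

We now hide this configuration in a block. The method is to subtract the low-order part of its Hoeffding decomposition \cite{Hoeffding}, in the spirit of the correction of almost $k$-wise independent laws in \cite{AGM}. The difficulty is to keep the resulting measure nonnegative at every point.

\begin{lemma}\label{lem:plant}
Let $B=\lceil r^{-(k-1)/k}\rceil$. For some constant $\theta>0$, there is a $k$-wise independent, $\theta$-ambiguous law on $B$ genomes.
\end{lemma}

\begin{proof}
Write $c=|\Gamma|$. We have $B\to\infty$ and
\begin{equation}\label{eq:B}
Br\to0,\qquad B^jr^{j-1}\ge r^{j/k-1}\ge1\quad(1\le j\le k).
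\end{equation}
Let $(X,\tilde X)$ be the pair from Lemma \ref{lem:config}. Say that a genome or tuple \textit{avoids} a tuple $Y$ if it has no $\ell$-word in common with $Y$. Call $Y\in(\A^N)^{B-c}$ \textit{good} if
\begin{itemize}
\item every tree with $j\le k$ vertices has at most $KB^jr^{j-1}$ embeddings in the repeat graph of $Y$, and
\item $X$ avoids $Y$ with probability at least $1/2$, and so does a genome of law $\mu$.
\end{itemize}
Here an embedding is an injective map that preserves edges, and $K$ is a large constant. Let $Y$ have law $\mu^{\otimes(B-c)}$. Since $N\ell s=O(r)$, Lemma \ref{lem:tree} shows that the expected number of embeddings is $O(B^jr^{j-1})$. The two probabilities of failing to avoid $Y$ have expectation $O(Br)\to0$, by Lemma \ref{lem:config}(i) and a union bound. So we can fix $K$ such that $Y$ is good with probability at least $1/2$.

Fix a good $Y$. Let $\mu_Y$ be $\mu$ conditioned on avoiding $Y$. The tuples $X$ and $\tilde X$ contain the same $\ell$-words, so one avoids $Y$ exactly when the other does. Condition on this event, select one of the two with a fair coin, and call the resulting law $\nu_Y$.

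For $v\in\Gamma$, let $E_v$ act on signed measures on $(\A^N)^\Gamma$ by summing out coordinate $v$ and replacing it with an independent coordinate of law $\mu_Y$. These operators commute. Put
\[
\zeta_Y=\sum_{|S|\le k}\ \prod_{v\in S}(\mathrm{Id}-E_v)\prod_{v\notin S}E_v\ \nu_Y .
\]
The same sum over all $S\subset\Gamma$ equals $\nu_Y$. A measure of the form $(\mathrm{Id}-E_v)\xi$ vanishes when coordinate $v$ is summed out. Hence
\begin{equation}\label{eq:marginals}
\nu_Y-\zeta_Y\text{ has zero marginal on every set of at most $k$ coordinates.}
\end{equation}
Expanding the products writes $\zeta_Y$ as a signed sum of boundedly many measures $(\nu_Y)_S\otimes\mu_Y^{\otimes(\Gamma\setminus S)}$ with $|S|\le k$, where $(\nu_Y)_S$ is the marginal on $S$. Each conditioning costs a factor of at most two. By Lemma \ref{lem:config}(ii),
\begin{equation}\label{eq:zeta}
\frac{|\zeta_Y(y)|}{\mu^{\otimes\Gamma}(y)}\le C_1\,\one[y\text{ avoids }Y]\sum_Ff_F(y),
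\end{equation}
where $C_1$ is a constant and $F$ runs over the forests $G[S]$ and $\tilde G[S]$ with $|S|\le k$.

For $x\in(\A^N)^B$ and an injection $\pi:\Gamma\to\{1,\dots,B\}$, let $x_\pi=(x^{\pi(v)})_{v\in\Gamma}$, and let $Y=Y(x,\pi)$ list the other coordinates in order. With $\EE_\pi$ denoting the uniform average, define
\begin{align*}
Q(x)&=\EE_\pi\bigl[\one[Y\text{ good}]\,\mu^{\otimes(B-c)}(Y)\,\nu_Y(x_\pi)\bigr],\\
Z(x)&=\EE_\pi\bigl[\one[Y\text{ good}]\,\mu^{\otimes(B-c)}(Y)\,\zeta_Y(x_\pi)\bigr].
\end{align*}
We claim that there is a constant $C_2\ge1$ such that
\begin{equation}\label{eq:pointwise}
|Z(x)|\le C_2\,\mu^{\otimes B}(x)\qquad\text{for every }x .
\end{equation}

Suppose that $Z(x)\ne0$. By \eqref{eq:zeta}, there is some $\pi$ for which $Y$ is good and $x_\pi$ avoids $Y$. The repeat graph of $x$ is then the disjoint union of the repeat graph of a good tuple and a graph on $c$ vertices. So a tree with $j\le k$ vertices has at most $KB^jr^{j-1}+c^j$ embeddings in it, and this is $O(B^jr^{j-1})$ by \eqref{eq:B}. Multiplying over components, we see that a forest $F$ on a set $S$ of at most $k$ vertices has $O(B^{|S|}r^{e(F)})$ embeddings. The restriction of a uniform $\pi$ to $S$ is uniform among at least $(B/2)^{|S|}$ injections. Therefore $\EE_\pi f_F(x_\pi)=O(1)$, and \eqref{eq:zeta} gives \eqref{eq:pointwise}.

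Finally, let
\[
P=\mu^{\otimes B}+(Q-Z)/C_2 .
\]
By \eqref{eq:pointwise}, we have $P\ge Q/C_2\ge0$. By \eqref{eq:marginals}, $P$ has total mass one and agrees with $\mu^{\otimes B}$ on any $k$ coordinates. The measure $Q$ has mass at least $1/2$, and after normalization it is the law of a fair choice from a random pair of $\ell$-twins. Thus $P$ is $\theta$-ambiguous with $\theta=1/(2C_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
By splitting the sequence in two, we may assume that the same term always attains the maximum in \eqref{eq:Lambda}.

Suppose it is the first term. Choose $\ell\ge L-1$ so that $M^kr^{k-1}\to\infty$ and $M^kr^{k-1}=M^{o(1)}$. Then $r\to0$ and $\ell\le\Lambda_k=o(N)$. We check the last condition in \eqref{eq:regime}. If $p$ is uniform, then $s=q$ and the condition is immediate. Otherwise $M\le N^2$. For $k=2$ this is hypothesis (3), and for $k\ge3$ the first term attains the maximum only if $M\le N^{(k-1)/(k-2)}$. It follows that $q\ge N^{-6}$ and $\ell=O(\log N)$. Since $\gamma>5/6$,
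\[
\ell s/q=\ell q^{\gamma-1}\le\ell N^{6(1-\gamma)}=o(N).
\]
So Lemma \ref{lem:plant} applies. Its block size satisfies $B=o(M)$, because $M^kr^{k-1}\to\infty$. Lemma \ref{lem:blocks} completes this case.

Suppose it is the second term, and take $\ell$ and $B$ from Lemma \ref{lem:cross}. On a $B$-tuple that has a crossing, exchange suffixes at the lexicographically least crossing $(a,w)$. This changes no letter before position $a+\ell$, so it creates no crossing at an earlier position. It does not affect the genomes with a different word at $a$, and $(a,w)$ remains a crossing. The map is therefore an involution. It preserves $\mu^{\otimes B}$ and sends each tuple to an $\ell$-twin. By Lemma \ref{lem:cross}, the law $\mu^{\otimes B}$ is eventually $\frac12$-ambiguous, and Lemma \ref{lem:blocks} applies again.
\end{proof}

\section{Proof of the result on short reads}\label{sec:short}

To prove Theorem \ref{Thm3}(a), we build a random set of genomes that usually has no repeats and occasionally has far too many. The usual case is Shearer's measure \cite{Shearer}. In both cases we prescribe the inclusion probabilities and recover the law by inclusion--exclusion, following Ambartzumian and Sukiasian \cite{AS} and Kuna, Lebowitz, and Speer \cite{KLS}. The positivity that we need comes from a standard cluster expansion estimate, which we prove by an induction in the style of Dobrushin \cite{Dobrushin}. For weights $z_u$, we write $z^K=\prod_{u\in K}z_u$.

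\begin{lemma}\label{lem:polymer}
Consider a finite graph on a set $U$, with weights $z_u\ge0$ such that every closed neighborhood has total weight at most $\Delta$. Let $T\ge1$ and $T^2\Delta\le1/100$. Let $\psi$ be a function on subsets of $U$ that is multiplicative over connected components, with $\psi(\varnothing)=1$ and $0\le\psi(K)\le T^{|K|}$. Put
\[
\Xi(V)=\sum_{K\subset V}(-1)^{|K|}z^K\psi(K).
\]
Then, for all $u\in V\subset U$, we have $\Xi(V)>0$ and
\[
\Bigl|\frac{\Xi(V)}{\Xi(V\setminus\{u\})}-1+z_u\psi(\{u\})\Bigr|\le\frac{z_u}2 .
\]
\end{lemma}

\begin{proof}
We use induction on $|V|$, starting from $\Xi(\varnothing)=1$. The stated inequality implies that the ratio is positive and that its logarithm is at most $3Tz_u$ in absolute value. Let $\overline C$ denote the closed neighborhood of a set $C$. Separating the component that contains $u$ gives
\[
\Xi(V)=\Xi(V\setminus\{u\})+\sum_{\substack{u\in C\subset V\\ C\text{ connected}}}(-1)^{|C|}z^C\psi(C)\,\Xi(V\setminus\overline C).
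\]
By induction, the logarithm of $\Xi(V\setminus\overline C)/\Xi(V\setminus\{u\})$ is at most $3T\Delta|C|$ in absolute value. Divide the identity by $\Xi(V\setminus\{u\})$. The term $C=\{u\}$ is then within $4T^2\Delta z_u$ of $-z_u\psi(\{u\})$.

By summing over labeled spanning trees, the connected sets of size $j\ge2$ containing $u$ satisfy
\[
\sum_Cz^C\le z_u\frac{j^{j-2}}{(j-1)!}\Delta^{j-1}\le z_u(e\Delta)^{j-1}.
\]
So the other terms contribute at most $z_u\sum_{j\ge2}(e\Delta)^{j-1}(2T)^j\le12T^2\Delta z_u$ in absolute value. The total error is at most $16T^2\Delta z_u\le z_u/2$.
\end{proof}

Assume the hypothesis of Theorem \ref{Thm3}(a), and let $\ell=L-1$. Then $\Delta_0=8MN^2s\to0$. Choose $T\to\infty$ with $T^2\Delta_0\to0$.

Let $\Omega$ consist of $n=\lceil3e^M\rceil$ copies of each genome $x\in\A^N$, each with weight $8M\mu(x)/n$. The total weight is $8M$. Join two distinct points of $\Omega$ when their genomes share an $\ell$-word. Every closed neighborhood has weight at most $\Delta_0$. For $t\in\{0,T\}$ and $K\subset\Omega$, define
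\[
\rho_t(K)=z^K\prod_{C}h_t(|C|),\qquad h_t(1)=1,\quad h_t(2)=h_t(3)=t,\quad h_t(j)=0\ \ (j\ge4),
\]
where $C$ runs over the components of the graph induced on $K$.

\begin{lemma}\label{lem:set}
For large $M$ and each $t\in\{0,T\}$, there is a random set $\mathcal S_t\subset\Omega$ with $\PP(J\subset\mathcal S_t)=\rho_t(J)$ for all $J\subset\Omega$. If $|J|=3$, then
\[
\PP\bigl(J\subset\mathcal S_t,\ |\mathcal S_t|<M\bigr)\le e^{-M}\rho_t(J).
\]
\end{lemma}

\begin{proof}
For $0\le y\le1$, put
\[
\Phi_J(y)=\sum_{K\subset\Omega\setminus J}(-y)^{|K|}\rho_t(J\cup K).
\]
If $\rho_t$ vanishes on a set, then it vanishes on all supersets. In particular, $\Phi_J=0$ when $\rho_t(J)=0$.

Suppose that $\rho_t(J)>0$. Only subsets of $U=\{u\notin J:\rho_t(J\cup\{u\})>0\}$ contribute to $\Phi_J$. For $K\subset U$, let $\psi(K)=\rho_t(J\cup K)/(\rho_t(J)z^K)$. Form a new graph on $U$ by joining two points if they are adjacent in $\Omega$, or if both are adjacent to one component of $J$. The components of $J$ adjacent to a given $u\in U$ contain at most two points in total. So closed neighborhoods in the new graph have weight at most $3\Delta_0$.

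The value $\psi(K)$ has one factor for each component $C$ of $J\cup K$ that meets $K$. This factor is $h_t(|C|)$ divided by the product of $h_t(|C'|)$ over the components $C'$ of $J$ inside $C$, and it lies in $[0,T]$. Moreover, $C\cap K$ is connected in the new graph. Hence $\psi$ is multiplicative over components of the new graph, and $0\le\psi(K)\le T^{|K|}$. Lemma \ref{lem:polymer}, with weights $yz_u$, gives $\Phi_J(y)>0$.

Set $\PP(\mathcal S_t=J)=\Phi_J(1)$. By M\"obius inversion, the sum of these numbers over the supersets of $J$ is $\rho_t(J)$. Since $\rho_t(\varnothing)=1$, they define a probability law with the required inclusion probabilities.

Now let $|J|=3$ and $\rho_t(J)>0$. Expanding $\prod_{u\notin J}(1-\frac12\one[u\in\mathcal S_t])$ shows that
\[
\EE\bigl[2^{-|\mathcal S_t\setminus J|}\,\one[J\subset\mathcal S_t]\bigr]=\Phi_J(1/2).
\]
Apply Lemma \ref{lem:polymer} with weights $z_u/2$, adding the points of $U$ one at a time. A point outside the closed neighborhood of $J$ belongs to $U$ and has $\psi(\{u\})=1$, so it contributes a factor of at most $1-z_u/4$. Such points have total weight at least $8M-3\Delta_0$. The other points have total weight at most $3\Delta_0$ and contribute factors of at most $1+z_u/4$. Thus $\Phi_J(1/2)\le e^{1-2M}\rho_t(J)$. Markov's inequality finishes the proof, since $2^Me^{1-2M}\le e^{-M}$ for $M\ge4$.
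\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm3}]
(a) Let $t=T$ with probability $1/T$ and $t=0$ otherwise, and let $\mathcal S=\mathcal S_t$. A set $J$ of three points has at most one component with more than one point. Hence $\rho_t(J)$ equals $z^J$ or $tz^J$, and $\EE t=1$ gives
\[
\PP(J\subset\mathcal S)=z^J .
\]
Define a measure $Q$ on $(\A^N)^M$ as follows. On the event $|\mathcal S|\ge M$, draw $M$ distinct points of $\mathcal S$ in uniformly random order, record their genomes, and weight the outcome by $|\mathcal S|(|\mathcal S|-1)(|\mathcal S|-2)/(8M)^3$. The marginal of $Q$ on any three coordinates, evaluated at $(x^1,x^2,x^3)$, is
\[
(8M)^{-3}\sum\PP\bigl(\{u_1,u_2,u_3\}\subset\mathcal S,\ |\mathcal S|\ge M\bigr),
\]
where the sum is over distinct points $u_1,u_2,u_3$ such that $u_i$ is a copy of $x^i$. The number of terms is between $n^3(1-3/n)$ and $n^3$. By Lemma \ref{lem:set}, this marginal has density $1-\delta$ with respect to $\mu^{\otimes3}$, where $\delta$ is symmetric and $0\le\delta\le2e^{-M}$.

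We remove the error $\delta$ exactly. Expanding the identity operator in each variable as the $\mu$-average plus its complement gives the Hoeffding decomposition
\[
\delta(x^1,x^2,x^3)=\sum_{S\subset\{1,2,3\}}\delta_{|S|}\bigl((x^m)_{m\in S}\bigr).
\]
Here each $\delta_j$ is symmetric, has mean zero in each of its $j$ variables, and is at most $16e^{-M}$ in absolute value. For $x\in(\A^N)^M$, let $d(x)$ be the same sum taken over all $S\subset\{1,\dots,M\}$ with $|S|\le3$. Then $|d|\le\epsilon$, where $\epsilon=16M^3e^{-M}\to0$, and averaging $d$ over all but three coordinates gives $\delta$. Therefore
\[
P=(1-\epsilon)Q+\bigl(\epsilon+(1-\epsilon)d\bigr)\mu^{\otimes M}
\]
is nonnegative, and its marginal on any three coordinates has density
\[
(1-\epsilon)(1-\delta)+\epsilon+(1-\epsilon)\delta=1.
\]
So $P$ is the law of a $3$-wise independent sample.

The set $\mathcal S_0$ never contains two adjacent points. Summing Lemma \ref{lem:set} over ordered triples of distinct, pairwise nonadjacent points shows that the part of $Q$ coming from $t=0$ has mass at least
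\[
(1-1/T)(1-e^{-M})(1-3N^2s)\to1 .
\]
Hence, with $P$-probability tending to one, no two genomes share an $\ell$-word. An internal repeat exists with probability at most $MN^2s\to0$. When no $\ell$-word occurs twice, $D(X)$ consists of disjoint paths, and Lemma \ref{lem:forest} gives identifiability.

(b) Let $\ell=L-1$, so that $Ms\to\infty$. Let $a$ be a most likely letter and let $b$ be another letter. Each of the words $a\,a^\ell a$ and $b\,a^\ell b$ is a prefix of a given genome with probability at least a constant times $s$. By pairwise independence and Chebyshev's inequality, both words occur as prefixes with probability tending to one. Exchanging the suffixes of two such genomes after $a^\ell$ produces an $\ell$-twin.

(c) Apply Lemma \ref{lem:cross} to the first $B$ genomes.
\end{proof}

\section{Discussion and future work}\label{sec:disc}

Under the hypotheses of Theorem \ref{Thm2}, the guarantee of identifiability ends as soon as one of two things appears by chance: an aligned repeat, or a connected set of $k$ genomes in the repeat graph. The second is harmless by itself, but it can conceal an ambiguity that involves more than $k$ genomes. Several questions are not settled here.

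\textit{Mutually Independent Genomes}. The samples that attain the first term of $\Lambda_k$ are dependent. They give no lower bound for mutually independent genomes. They do show that an argument for that model must use the joint law of more than $k$ genomes in order to go below $\Lambda_k$.

\textit{Biased Letters}. We have not determined the threshold when $H_\infty\le\frac56H_2$, or when $k=2$, $M>N^2$, and $p$ is not uniform. In these cases unusually likely words may play a larger role, and we do not claim that $\Lambda_k$ remains the answer. Genomes with different letter distributions, which are allowed in \cite{Herring}, raise similar questions.

\textit{Short Reads}. Parts (a) and (b) of Theorem \ref{Thm3} differ by $(2\log N)/H_\infty$. This is negligible when $M$ is superpolynomial in $N$, but it leaves a first-order gap when $M=N^\alpha$.

\textit{Explicit Samples}. Our laws are defined by correcting measures, and we have not addressed efficient sampling. It would be interesting to know where the thresholds lie for algebraic $k$-wise independent families, such as the strands produced by an outer Reed--Solomon code in DNA storage.

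\end{document}
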